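# The Regret Needed to Withstand a Delayed Attack on Stochastic Bandits, and the Exact Price of the Attack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well any bandit learner with logarithmic regret can resist reward poisoning that starts after round $t^A$ out of $T$. Our results are asymptotic on a fixed instance. The impossibility results use Gaussian rewards, and the guarantees allow sub-Gaussian rewards.

Let $\phi(r)$ be the limiting probability that an anytime learner withstands an attacker with unlimited budget who starts at round $T^{1/r}$. We prove that the expected number of pulls of the target arm, in the absence of any attack, is at least $1+\int_1^\infty\phi(r)\,dr$ times the Lai–Robbins bound. This is tight for every nonincreasing integrable $\phi$.

Among anytime learners within a factor $\rho$ of the Lai–Robbins bound, immunity therefore begins at $t^A=T^{1/\rho}$. For polynomially earlier starts, the best such learner charges exactly $(\Delta-\sigma\sqrt{2\log T/t^A})_+$ of corruption per pull of a target with gap $\Delta$. One learner attains both limits without knowing $T$, $t^A$ or the target. We also find the exact price for logarithmic delays when the learner knows the horizon and the target.

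## 1 INTRODUCTION

An attacker who observes the arm played and can alter its reward can steer standard bandit algorithms to a sub-optimal target arm at logarithmic cost (Jun et al., 2018; Liu and Shroff, 2019). This requires the attacker to be present from the first round.

The paper we build on (Anonymous, under review), called the source paper below, lets corruption begin only after round $t^A$. It studies UCB and $\epsilon$-greedy against the oracle attack with margin $\epsilon$. It identifies the successfulness threshold $t^A=\alpha^*T$, where $\alpha^*=\epsilon/(\epsilon+\Delta)$ and $\Delta$ is the gap of the target. It also observes informally that elimination algorithms are robust to late attacks.

That threshold concerns particular learners and one attack. We determine how far it can be lowered when both sides are optimized and the learner must keep its regret small in the absence of attacks.

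### 1.1 Original Contributions

Call a learner *$\rho$-efficient* if, without attacks, it pulls each sub-optimal arm at most $\rho$ times as often as the Lai–Robbins bound requires. Optimality claims below refer to a fixed Gaussian instance and $T\to\infty$.

- **An area law for protection** (Theorem 5.1). Every consistent anytime learner satisfies
$$\liminf_{t\to\infty}\frac{\mathbb E N_\tau(t)}{\log t}\ \ge\ \frac{2\sigma^2}{\Delta^2}\Big(1+\int_1^\infty\phi(r)\,dr\Big).$$
Here $N_\tau$ counts pulls of the target, and $\phi(r)$ is the limiting probability of withstanding the worst attack that starts at $T^{1/r}$. Every nonincreasing integrable profile can be guaranteed at exactly this regret.

- **A learner that is optimal for all start times at once** (Theorems 4.4 and 5.3). Audited UCB is anytime, $\rho$-efficient, and immune to attacks of any budget once $t^A=\Omega(T^{1/\rho})$. For $t^A\le T^b$ with $b<1/\rho$, it charges the largest possible price per pull. With $\rho=1$ it has asymptotically optimal regret and $\alpha^*=0$ against all attacks.

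- **The exact price with a known horizon** (Theorem 5.4). For logarithmic delays, the price curve has a second branch. The learner that attains this branch is told the target.

Let $a=\lim \Delta^2t^A/(2\sigma^2\log T)$. Let $a_\rho=\rho^2/(\rho-1)$ for $1\le\rho\le2$, with $a_1=\infty$, and let $a_\rho=4$ for $\rho\ge2$. The table gives the least corruption per target pull with which an attacker succeeds, with non-vanishing probability, against the best $\rho$-efficient learner. It does not depend on the number of arms.

| Learner | Start of the attack | Price per pull |
|---|---|---|
| anytime | $t^A\le T^b$, $b<1/\rho$ | $\Delta(1-a^{-1/2})_+$ |
| anytime | $t^A=\Omega(T^{1/\rho})$ | no attack succeeds |
| known horizon | $a<4$ | $\Delta(1-a^{-1/2})_+$ |
| known horizon and target | $4\le a<a_\rho$ | $\Delta\big(1-\frac{\rho+\sqrt{\rho^2-(\rho-1)a}}{a}\big)$ |
| known horizon and target | $a_\rho<a<\infty$ | no attack succeeds |

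For example, the UCB index of the source paper corresponds to $\rho=9/2$. At that regret, an anytime learner can be immune from round $T^{2/9}$ on, and the exponent cannot be lowered.

**Related Works** Olivieri et al. (2024) also study delayed attacks on UCB. Zuo (2024) gives near-optimal costs for immediate attacks on specific algorithms. Jin and Zhou (2027) retain the Lai–Robbins constant against an adversary with sublogarithmic budget who moves before seeing the action. Zeng et al. (2026) study a poisoned prefix followed by clean play, the reverse of our setting. Rangi et al. (2022) show that order $\log T$ verified rewards are necessary and sufficient against unlimited attacks. Their learner chooses which rewards to verify, whereas ours does not know where the clean data end.

Our audit adapts the homogeneity test of Wang et al. (2024), which intersects an arm's past confidence intervals. They use a fixed confidence level and leave the reaction to an alarm outside their scope. We recompute all past confidence sets at the current level and supply a reaction. Our attack extends the oracle attack of Jun et al. (2018), and its analysis uses the change of measure of Lai and Robbins (1985).

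The known-horizon threshold $a_\rho$ is a form of the trade-off between regret and commitment time (Garivier et al., 2016; Degenne et al., 2019; Zhang and Ying, 2023; Qin and Russo, 2024). We do not claim that trade-off as new. Salomon and Audibert (2011) separate anytime from known-horizon policies by their regret tails, and Fan and Glynn (2025) relate these tails to the amount of exploration. To our knowledge, the area law, the price curves and the learner attaining them are new.

## 2 PRELIMINARIES

There are $K\ge2$ arms. The $n$-th pull of arm $i$ generates a reward $X_{i,n}$. The entries of this *reward table* are independent. Those of arm $i$ are identically distributed and $\sigma^2$-sub-Gaussian with mean $\mu_i$, and $\sigma$ is known. An instance is *Gaussian* if they have law $\mathcal N(\mu_i,\sigma^2)$.

All instances have a unique optimal arm $o$. We write $\Delta_{o,i}=\mu_o-\mu_i$, and $\bar X_{i,n}$ for the average of $X_{i,1},\dots,X_{i,n}$. The arm played at round $t$ is $i_t$. After round $t$, arm $i$ has been pulled $N_i(t)$ times and its observed rewards have average $\hat\mu_i(t)$.

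### 2.1 Recap on the Delayed Attack Model

The learner observes the generated reward minus a corruption $c_t$, where $c_t=0$ for $t\le t^A$. The cost of the attack is $C(T)=\sum_{t\le T}|c_t|$. The target is any arm $\tau\ne o$, and $\Delta=\Delta_{o,\tau}$. A run without corruption is *clean*.

Our guarantees hold against attackers who know the horizon, the learner, its random seed and the entire table. The attack we construct needs only the means.

### 2.2 Classes of Learners

An *anytime* learner is a single, possibly randomized, policy. A *known-horizon* learner may use a different policy for each $T$.

A learner is *consistent* if $\mathbb EN_i(T)=o(T^\eta)$ in the clean run, for every Gaussian instance, every $i\neq o$ and every $\eta>0$. For $\rho\geq1$, it is *$\rho$-efficient* if, for every such instance and arm,
$$\limsup_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\le\frac{2\rho\sigma^2}{\Delta_{o,i}^2}.$$
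The case $\rho=1$ is asymptotic optimality.

## 3 PROTECTION AND PRICE

Fix a learner, an instance and a target.

**Definition 3.1** (Protection)**.** For $r>1$ and $t^A=\lfloor T^{1/r}\rfloor$, let
$$\phi(r)=\liminf_{T\to\infty}\ \inf_{\text{attacks}}\ \mathbb P\big(N_\tau(T)<T/2\big).$$

The function $\phi$ is nonincreasing, since an attacker who may start earlier can also wait.

**Definition 3.2** (Price)**.** Given start times $t^A=t^A(T)$, the *price* is the infimum of the numbers $p\ge0$ for which there are $c>0$ and attacks, one per horizon, with
$$\limsup_{T\to\infty}\mathbb P\big(N_\tau(T)\ge cT,\ C(T)\le pN_\tau(T)\big)>0.$$
The learner is *immune* if $\mathbb P(N_\tau(T)\ge cT)\to0$ for every $c>0$ and all attacks.

Whenever we mention the *normalized delay* $a=\lim_T\Delta^2t^A/(2\sigma^2\log T)\in[0,\infty]$, we assume that the limit exists. We read $(1-a^{-1/2})_+$ as $0$ at $a=0$ and as $1$ at $a=\infty$.

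## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 4.1 An Attack on Every Consistent Learner

Fix $\epsilon>0$ and $x\in[0,\Delta+\epsilon]$. Define
$$\lambda_\tau=\mu_\tau+x,\qquad \lambda_i=\min\{\mu_i,\ \mu_\tau+x-\epsilon\}\quad(i\ne\tau).$$
The *$x$-attack* sets $c_t=\mu_{i_t}-\lambda_{i_t}$ for $t>t^A$. It imitates an instance in which $\tau$ is optimal, and never corrupts a reward by more than $\Delta+\epsilon$. For $x=0$ it is the oracle attack.

The evidence that the clean rounds provide against the imitation is
$$V=\frac1{2\sigma^2}\sum_iN_i(t^A)(\mu_i-\lambda_i)^2 .$$
A consistent learner cannot rely on evidence below $\log T$.

**Lemma 4.1.** *Consider a consistent learner, anytime or not, on a Gaussian instance. Fix $\eta\in(0,1/3)$. Under the $x$-attack, uniformly in $t^A\le T$,*
$$\mathbb P\big(V\le(1-3\eta)\log T,\ \ N_\tau(T)<T-T^{1-\eta}\big)\to0 .$$
*Consequently, if $\limsup_T\mathbb EV/\log T<1$, the price is at most $x$.*

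### 4.2 Audited UCB

Fix $\rho\ge1$. For $t\geq3$ set
$$f(t)=\log t+\sqrt{\log t},\qquad g(t)=\rho\big(\log t+(\log t)^{3/4}\big).$$
Both are increasing, and $f\le g$. The confidence set built from the first $u$ rounds, at the level of round $t$, is
$$\mathcal E_u(t)=\Big\{\lambda\in\mathbb R^K:\ \sum_iN_i(u)\big(\hat\mu_i(u)-\lambda_i\big)^2\le2\sigma^2f(t)\Big\},$$
where unpulled arms contribute zero.

**Audited UCB($\rho$).** Initialize by pulling each arm once. At each later round $t$:

1. The audit *passes* if $\bigcap_{u<t}\mathcal E_u(t)\ne\emptyset$.
2. If it passes, pull an arm maximizing $U_i(t)=\hat\mu_i(t-1)+\sigma\sqrt{2g(t)/N_i(t-1)}$.
3. Otherwise pull the *fallback* arm, which is the arm played most often in the first $\lceil\sqrt{\log t}\rceil$ rounds.

Ties go to the smallest index. A failed audit is not permanent, because the sets grow with $t$.

The next two lemmas also hold for any other fallback rule, and for any initialization that pulls each arm $i$ some number $n_i^0\ge1$ of times.

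**Lemma 4.2.** *Let $0<\eta<\min_{i\neq o}\Delta_{o,i}$. There is an integrable $W_\eta$, depending only on the table and the means, such that in the clean run*
$$N_i(t)\le\max\Big\{n_i^0,\ 1+\frac{2\sigma^2g(t)}{(\Delta_{o,i}-\eta)^2}\Big\}+W_\eta\qquad(i\ne o,\ t\ge3).$$
*The audit fails at most $W_\eta$ times in that run. In particular, Audited UCB($\rho$) is $\rho$-efficient.*

**Lemma 4.3.** *Suppose that the initialization ends by round $t^A$, that the fallback arm is $o$ throughout $(t^A,T]$, and that $\tau$ is pulled in this interval. Let $n=N_\tau(T)-1$ and $w=\sigma\sqrt{2g(T)/n}$. Then some $\lambda\in\bigcap_{u\le t^A}\mathcal E_u(T)$ satisfies*
$$\lambda_o\le\lambda_\tau+2w,\qquad\lambda_\tau\le\bar X_{\tau,n}+C(T)/n+w.$$

So the attacker needs a mean vector that fits the clean rounds and in which the target nearly matches $o$. It must then pay for the target's inflation in that vector on every pull.

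**Theorem 4.4.** *Run Audited UCB($\rho$) on a sub-Gaussian instance, and fix start times $t^A(T)$. Almost surely, the following hold for all large $T$ and all attacks simultaneously.*

*(i) If $a\in(1,\infty]$ and $0<p<\Delta(1-a^{-1/2})$, then $N_\tau(T)\le C(T)/p+O(\log T)$.*

*(ii) If $t^A\ge\alpha T^{1/\rho}$ for a constant $\alpha>0$, then $N_\tau(T)=O\big((\log T)^{3/2}\big)$.*

*The constants and the meaning of "large" may depend on the table and the fixed parameters, but not on the attack.*

## 5 SUCCESSFULNESS THRESHOLDS

### 5.1 Anytime Learners

An anytime learner at round $s$ cannot tell whether the horizon is $s^2$ or $s^{10}$. To withstand an attack that starts now and lasts until $s^r$, it must already hold $r$ times the Lai–Robbins number of target samples. Integrating over $r$ gives our main result.

**Theorem 5.1** (Area law)**.**

*(i) For every consistent anytime learner, Gaussian instance and target, the clean run satisfies*
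$$\liminf_{t\to\infty}\frac{\mathbb EN_\tau(t)}{\log t}\ge\frac{2\sigma^2}{\Delta^2}\Big(1+\int_1^\infty\phi(r)\,dr\Big).$$

*(ii) Let $\psi:(1,\infty)\to[0,1]$ be nonincreasing and integrable. There is a $\big(1+\int_1^\infty\psi\big)$-efficient anytime learner with $\phi\ge\psi$ for every sub-Gaussian instance and every target.*

**Corollary 5.2.** *On a Gaussian instance, the largest value of $\phi(r)$ among $\rho$-efficient anytime learners is $\min\{1,(\rho-1)/(r-1)\}$.*

**Theorem 5.3.** *Fix a Gaussian instance and $\rho\geq1$. Suppose that $t^A\le T^b$ for some $b<1/\rho$, with normalized delay $a\in[0,\infty]$. The largest price among $\rho$-efficient anytime learners is $\Delta(1-a^{-1/2})_+$, and Audited UCB($\rho$) attains it. If instead $t^A=\Omega(T^{1/\rho})$, the same learner is immune.*

### 5.2 Learners That Know the Horizon

A learner that knows $T$ can collect its target samples in advance. This does not raise the price below $a=4$, where the attacker's cheapest explanation is mostly that the optimal arm was overestimated. Above $a=4$ it does.

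**Theorem 5.4.** *Fix a Gaussian instance, $\rho\geq1$ and a finite normalized delay $a$. Consider $\rho$-efficient known-horizon learners, which may depend on $\tau$.*

*(i) If $a<4$, the largest price is $\Delta(1-a^{-1/2})_+$, and Audited UCB($\rho$) attains it.*

*(ii) If $4\le a<a_\rho$, the largest price is*
$$\Delta\Big(1-\frac{\rho+\sqrt{\rho^2-(\rho-1)a}}{a}\Big).$$

*(iii) If $a>a_\rho$, some such learner is immune.*

For asymptotically optimal learners and $a\ge4$, knowing the horizon and the target raises the price from $\Delta(1-a^{-1/2})$ to $\Delta(1-2/a)$.

## 6 CONCLUSIONS

For anytime learners, protection against delayed attacks of unlimited budget costs exactly the area under the protection curve in extra regret. Before immunity is possible, the best learner charges the distance from the target's mean up to the lower confidence bound on the optimal arm, at level $1/T$, when the attack begins.

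The analysis is asymptotic, and we give no rate for the failure probability and no experiments. We leave open the price at $a=a_\rho$, the anytime window just below $T^{1/\rho}$, and the known-horizon price for $a\geq4$ when the target is unknown.

## REFERENCES

Anonymous. Delayed adversarial attacks on stochastic bandits. Under review.

R. Degenne, T. Nedelec, C. Calauzènes, and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. AISTATS, 2019.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. *Operations Research*, 73(6), 2025.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.

A. Garivier, E. Kaufmann, and T. Lattimore. On explore-then-commit strategies. NeurIPS, 2016.

T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2027.

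K.-S. Jun, L. Li, Y. Ma, and X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.

S. Magureanu, R. Combes, and A. Proutiere. Lipschitz bandits: Regret lower bound and optimal algorithms. COLT, 2014.

Olivieri et al. Delayed adversarial attacks on stochastic multi-armed bandits. ICML Workshops, 2024.

C. Qin and D. Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.

A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.

A. Salomon and J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506, 2011.

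Z. Wang, H. Wang, and H. Wang. Stealthy adversarial attacks on stochastic multi-armed bandits. AAAI, 2024.

Q. Zeng, M. Poon, X. Dai, Q. Zhang, and J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.

Q. Zhang and L. Ying. Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. arXiv:2309.00591, 2023.

S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024.

## A OMITTED PROOFS

We rescale so that $\sigma=1$, and write $s=t^A$.

### A.1 The Attack

**Proof of Lemma 4.1.** Let $\mathbb P$ be the law of the observed history under the attack. Let $\mathbb P_\lambda$ be its law in the clean run on the Gaussian instance $\lambda$. After round $s$, the observed rewards have the same conditional laws under both. Writing $y_t$ for the observed reward,
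$$\log\frac{d\mathbb P}{d\mathbb P_\lambda}=V+M,\qquad M=\sum_{t\le s}(\mu_{i_t}-\lambda_{i_t})(y_t-\mu_{i_t}).$$
Conditioning round by round gives $\mathbb E\exp(\theta M-\theta^2V)=1$. Markov's inequality with $\theta=\eta/2$ yields
$$\mathbb P(V\le\log T,\ M\ge\eta\log T)\le T^{-\eta^2/4}.$$

When $V\le(1-3\eta)\log T$ and $M<\eta\log T$, the likelihood ratio is at most $T^{1-2\eta}$. The probability in the lemma is therefore at most
$$T^{-\eta^2/4}+T^{1-2\eta}\,\mathbb P_\lambda\big(T-N_\tau(T)>T^{1-\eta}\big)\le T^{-\eta^2/4}+T^{-\eta}\,\mathbb E_\lambda[T-N_\tau(T)].$$
Arm $\tau$ is the unique optimal arm of $\lambda$, so this tends to zero by consistency.

Now suppose $\limsup\mathbb EV/\log T<1$. For small $\eta$, Markov's inequality bounds $\mathbb P(V\le(1-3\eta)\log T)$ away from zero. Hence $N_\tau(T)\ge T-T^{1-\eta}$ with non-vanishing probability. On that event,
$$C(T)\le xN_\tau(T)+(\Delta+\epsilon)T^{1-\eta}=(x+o(1))N_\tau(T).\qquad\square$$

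### A.2 Audited UCB

**Proof of Lemma 4.2.** For $t\geq3$, let
$$Z_i=\max_{n\le t}\tfrac n2(\bar X_{i,n}-\mu_i)^2,\qquad F_t=\Big\{\sum_iZ_i>f(t)\Big\}.$$
We first show that $\sum_t\mathbb P(F_t)<\infty$, by the peeling argument of Garivier and Cappé (2011) and Magureanu et al. (2014).

For $z>1$ put $\gamma=z/(z-1)$. Since $\log\gamma\ge1/z$, the blocks $[\gamma^{j-1},\gamma^j]$ with $1\le j\le\lceil z\log t\rceil$ cover $[1,t]$. If $\frac n2(\bar X_{i,n}-\mu_i)^2\ge z$ for some $n$ in block $j$, then $n|\bar X_{i,n}-\mu_i|\ge\sqrt{2z\gamma^{j-1}}$. By the sub-Gaussian maximal inequality, this has probability at most $2e^{-z/\gamma}=2e^{1-z}$.

Put $B=2e\lceil f(t)\log t\rceil$. Then $\mathbb P(Z_i\ge k)\le Be^{-k}$ for all integers $0\le k\le f(t)$, the cases $k\le1$ being trivial. On $F_t$, the integers $k_i=\lfloor\min\{Z_i,f(t)\}\rfloor$ sum to at least $f(t)-K$. The $Z_i$ are independent, so a union bound over the vectors $(k_i)$ gives
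$$\mathbb P(F_t)\le\big(eB(f(t)+1)\big)^Ke^{-f(t)}=O\big((\log t)^{3K}e^{-\sqrt{\log t}}/t\big).$$
This is summable. Together with Hoeffding's bound, it shows that
$$W_\eta=\sum_{t\ge3}\mathbb I\{F_t\}+\sum_{i\ne o}\sum_{n\geq1}\mathbb I\{\bar X_{i,n}\ge\mu_i+\eta\}$$
is integrable.

Consider a round $t'\le t$ of the clean run, after the initialization, at which $F_{t'}$ does not occur. Then $\mu\in\mathcal E_u(t')$ for all $u<t'$. So the audit passes, and $U_o(t')\ge\mu_o$ because $f\le g$. If an arm $i\neq o$ is pulled and $n=N_i(t'-1)$, then $\bar X_{i,n}+\sqrt{2g(t)/n}\ge\mu_o$. Thus either $\bar X_{i,n}\ge\mu_i+\eta$ or $n\le2g(t)/(\Delta_{o,i}-\eta)^2$.

Each value $n\ge n_i^0$ occurs for at most one pull of $i$, which gives the stated bound. Efficiency follows by taking expectations, letting $t\to\infty$, and then letting $\eta\to0$. $\square$

**Proof of Lemma 4.3.** Let $t\in(s,T]$ be the last round in which $\tau$ is pulled, so that $N_\tau(t-1)=n$. The fallback arm is $o$, so the audit passed at $t$. Choose $\lambda\in\bigcap_{u<t}\mathcal E_u(t)$. This set is contained in $\bigcap_{u\le s}\mathcal E_u(T)$.

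Membership in $\mathcal E_{t-1}(t)$, together with $f\le g$, gives
$$|\lambda_\tau-\hat\mu_\tau(t-1)|\le w,\qquad\lambda_o\le U_o(t)\le U_\tau(t)\le\hat\mu_\tau(t-1)+w.$$
Finally, $\hat\mu_\tau(t-1)\le\bar X_{\tau,n}+C(T)/n$. $\square$

Call a table *good* if $\bar X_{i,n}\to\mu_i$ for all $i$, and $W_\eta<\infty$ for $\eta=\frac12\min_{i\neq o}\Delta_{o,i}$. Almost every table is good.

**Proof of Theorem 4.4.** Fix a good table. The first $s$ rounds coincide with the clean run, in which $t-N_o(t)=O(\log t)$.

In both parts, $s\ge\lceil\sqrt{\log T}\rceil$ for large $T$. So for $t\in(s,T]$, the window that defines the fallback is clean. Its length is at least $\sqrt{\log s}\to\infty$. Hence, for large $T$, the fallback is $o$ throughout $(s,T]$, whatever the attack.

If $\tau$ is not pulled after round $s$, then $N_\tau(T)=O(\log T)$ and we are done. Otherwise take $\lambda$, $n$ and $w$ from Lemma 4.3.

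*(i)* Since $\lambda\in\mathcal E_s(T)$ and $N_o(s)/s\to1$,
$$\lambda_o\ge\hat\mu_o(s)-\sqrt{2f(T)/N_o(s)}=\mu_o-\Delta a^{-1/2}-o(1).$$
Lemma 4.3 then gives
$$C(T)/n\ge\Delta(1-a^{-1/2})-o(1)-|\bar X_{\tau,n}-\mu_\tau|-3w.$$
There is a constant $H$ such that the right side is at least $p$ whenever $n\ge H\log T$ and $T$ is large. Thus $n\le\max\{C(T)/p,\ H\log T\}$.

*(ii)* Let $u+1$ be the last round up to $s$ in which $o$ is pulled. For large $T$ we have $u\ge N_o(u)=N_o(s)-1\ge s/2$. The audit fails only finitely often in the clean run, so it passed at round $u+1$. Therefore $U_\tau(u+1)\le U_o(u+1)$.

Put $m=N_\tau(u)=O(\log T)$ and $\beta=\sqrt{2g(T)/N_o(u)}$. The index comparison gives
$$\hat\mu_\tau(u)+\sqrt{2g(u+1)/m}\le\hat\mu_o(u)+\beta.$$
Since $\lambda\in\mathcal E_u(T)$, we also have $\lambda_o\ge\hat\mu_o(u)-\beta$ and $\lambda_\tau\le\hat\mu_\tau(u)+\sqrt{2f(T)/m}$. Hence
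$$\lambda_o-\lambda_\tau\ge\frac{\sqrt{2g(u+1)}-\sqrt{2f(T)}}{\sqrt m}-2\beta .$$

From $u\ge\alpha T^{1/\rho}/2$ we get $g(u+1)-f(T)\ge\frac12(\log T)^{3/4}$ for large $T$. Both $g(u+1)$ and $f(T)$ are $O(\log T)$, so the numerator is $\Omega((\log T)^{1/4})$. Also $\beta=O(T^{-1/(2\rho)}\sqrt{\log T})$. Therefore
$$2w\ge\lambda_o-\lambda_\tau=\Omega\big((\log T)^{-1/4}\big),$$
and $n=2g(T)/w^2=O((\log T)^{3/2})$. $\square$

### A.3 Anytime Learners

**Proof of Theorem 5.1.** *(i)* Let $\nu_s=\Delta^2N_\tau(s)/(2\log s)$ in the clean run. Its law does not depend on the horizon, because the learner is anytime.

Fix $r\ge1$ and $0<v<r$. Take $T=\lceil s^r\rceil$, so that $\lfloor T^{1/r}\rfloor=s$. Use the $x$-attack with $x=\Delta+\epsilon$. It changes only the target's mean, so $V=(1+\epsilon/\Delta)^2\nu_s\log s$. For small $\epsilon$ and $\eta$, the event $\nu_s\le v$ implies $V\le(1-3\eta)\log T$. Lemma 4.1 gives
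$$\mathbb P\big(\nu_s\le v,\ N_\tau(T)<T/2\big)\to0\qquad(s\to\infty).\tag{1}$$

For $r=1$ we have $T=s$, and $\nu_s\le v$ implies $N_\tau(T)<T/2$ for large $s$. Hence $\mathbb P(\nu_s>v)\to1$ for every $v<1$. For $r>1$, Definition 3.1 and (1) give $\liminf_s\mathbb P(\nu_s>v)\ge\phi(r)$ for every $v<r$.

By Fatou's lemma, for every $\delta>0$,
$$\liminf_s\mathbb E\nu_s\ge\int_0^\infty\liminf_s\mathbb P(\nu_s>v)\,dv\ge1+\int_1^\infty\phi(v+\delta)\,dv.$$
Now let $\delta\to0$.

*(ii)* Draw $\xi$ uniformly from $(0,1)$, independently of the table, and set
$$R=\sup\big(\{1\}\cup\{r>1:\psi(r)\ge\xi\}\big).$$
For $r>1$ we have $\mathbb P(R>r)\le\psi(r)\le\mathbb P(R\ge r)$. In particular $\mathbb ER\le1+\int_1^\infty\psi$.

The learner runs Audited UCB($R$). The variable $W_\eta$ in Lemma 4.2 does not depend on $R$, and $g$ is linear in $R$. So the learner is $\mathbb ER$-efficient.

On the event $R\ge r$ we have $\lfloor T^{1/r}\rfloor\ge T^{1/R}/2$. By Theorem 4.4(ii), almost surely on this event, no attack achieves $N_\tau(T)\ge T/2$ once $T$ is large. Applying Fatou's lemma to any sequence of attacks gives $\phi(r)\ge\mathbb P(R\ge r)\ge\psi(r)$. $\square$

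**Proof of Corollary 5.2.** Monotonicity and Theorem 5.1(i) give $(r-1)\phi(r)\le\int_1^\infty\phi\le\rho-1$. For the converse, apply Theorem 5.1(ii) with $\psi=\min\{1,(\rho-1)/(r-1)\}$ on $(1,r]$ and $\psi=0$ afterwards. $\square$

The remaining proofs share one estimate. Put $x=y\Delta$ and $\epsilon=\kappa\Delta$, and let
$$a_T=\frac{\Delta^2s}{2\log T},\qquad\zeta=\frac{\Delta^2N_\tau(s)}{2\log T}.$$
Every $i\ne\tau$ has $0\le\mu_i-\lambda_i\le(1-y+\kappa)\Delta$. Therefore
$$\frac V{\log T}\le(a_T-\zeta)(1-y+\kappa)^2+\zeta y^2.\tag{2}$$

**Proof of Theorem 5.3.** Consider any $\rho$-efficient anytime learner.

If $a<\infty$, then $\mathbb EN_\tau(s)=O(\log\log T)$, so $\mathbb E\zeta\to0$. Take any $y$ with $(1-a^{-1/2})_+<y<1$. Then $a(1-y)^2<1$, so (2) gives $\limsup\mathbb EV/\log T<1$ for small $\kappa$.

If $a=\infty$, take $y=1+\kappa$. The first term of (2) vanishes, and $\limsup\mathbb E\zeta\le\rho b<1$. The same conclusion holds for small $\kappa$.

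In both cases, Lemma 4.1 bounds the price by $y\Delta$. We can take $y$ arbitrarily close to $(1-a^{-1/2})_+$.

The matching lower bound is trivial for $a\le1$. For $a>1$, let $0\le p'<p<\Delta(1-a^{-1/2})$. By Theorem 4.4(i), almost surely for large $T$, no attack on Audited UCB($\rho$) has both $N_\tau(T)\ge cT$ and $C(T)\le p'N_\tau(T)$. The probability of this event therefore tends to zero, by bounded convergence. Immunity follows in the same way from Theorem 4.4(ii). $\square$

### A.4 Known Horizon

**Proof of Theorem 5.4.** *(i)* Take $y$ with $(1-a^{-1/2})_+<y<1/2$. Then (2) is at most $a_T(1-y+\kappa)^2$, whose limit is below $1$ for small $\kappa$. Lemma 4.1 gives the upper bound, and Theorem 5.3 gives the lower bound.

For the other two parts, let $m=\min\{\rho,2\}$ and
$$q(y)=(a-m)(1-y)^2+my^2 .$$
The minimum of $q$ is $m(a-m)/a$, attained at $y=1-m/a$. It is below $1$ if $a<a_\rho$ and above $1$ if $a>a_\rho$.

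In case (ii) we have $m=\rho<2$. The smaller root of $q(y)=1$ is
$$y^*=1-\frac{\rho+\sqrt{\rho^2-(\rho-1)a}}{a}.$$
Since $q(1/2)=a/4\ge1$ and $1-\rho/a>1/2$, we have $y^*\ge1/2$.

*Upper bound in (ii).* Take $y\in(y^*,1-\rho/a)$, so that $q(y)<1$ and $y>1/2$. For small $\kappa$, the right side of (2) is affine and increasing in $\zeta$. In the clean run $N_\tau(s)\le N_\tau(T)$, so $\limsup\mathbb E\zeta\le\rho$. Thus, for small $\kappa$,
$$\limsup\mathbb EV/\log T\le(a-\rho)(1-y+\kappa)^2+\rho y^2<1.$$
Apply Lemma 4.1 and let $y\downarrow y^*$.

*The learner for (ii) and (iii).* Pull each arm $k=\lceil\sqrt{\log T}\rceil$ times. Let $\hat o$ be the empirically best arm, and let $\hat\Delta$ be its empirical gap to $\tau$. Pull $\tau$ another
$$\big\lfloor\min\{2m\log T/\hat\Delta^2,\ (\log T)^2\}\big\rfloor$$
times, reading $1/0$ as $\infty$. After this initialization, run Audited UCB($\rho$) with fallback arm $\hat o$.

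*Efficiency.* Arms other than $\tau$ have $n_i^0=k=o(\log T)$. Suppose $\tau$ is sub-optimal, with gap $\Delta$. In the clean run $\hat\Delta\ge\bar X_{o,k}-\bar X_{\tau,k}$, so $\mathbb P(\hat\Delta<\Delta-\eta)\le e^{-k\eta^2/4}$. This event contributes $o(1)$ to the expected number of initial pulls. Outside it, $n_\tau^0\le k+2\rho\log T/(\Delta-\eta)^2$. Lemma 4.2 now gives $\rho$-efficiency.

*Guarantee.* Fix a good table. Then $\hat o=o$ for large $T$, and $\hat\Delta\to\Delta$. The initialization ends before round $s$, because $m\le2<a$. Since $g(s)=O(\log\log T)$, Lemma 4.2 shows that arms other than $o$ and $\tau$ have $O(\sqrt{\log T})$ pulls by round $s$, and that
$$\frac{\Delta^2N_\tau(s)}{2\log T}\to m,\qquad\frac{\Delta^2N_o(s)}{2\log T}\to a-m.$$

Suppose that, for infinitely many $T$, some attack achieves $N_\tau(T)\ge cT$. Take $\lambda$ from Lemma 4.3. Along these horizons $w\to0$, and $(\lambda_o,\lambda_\tau)$ is bounded because $\lambda\in\mathcal E_s(T)$. Any limit point $(\ell_o,\ell_\tau)$ satisfies
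$$\ell_o\le\ell_\tau,\qquad(a-m)(\mu_o-\ell_o)^2+m(\ell_\tau-\mu_\tau)^2\le\Delta^2 .$$
Put $y=(\ell_\tau-\mu_\tau)/\Delta$. Since $m\ge1$, we have $y\le1$. Hence $\mu_o-\ell_o\ge(1-y)\Delta\ge0$, which gives $q(y)\le1$.

If $a>a_\rho$, this is impossible. In case (ii), it forces $y\ge y^*$. If the attacks also satisfy $C(T)\le pN_\tau(T)$, the second inequality of Lemma 4.3 gives $y\Delta\le p$, and so $p\ge y^*\Delta$.

These conclusions hold for almost every table. Bounded convergence gives immunity in (iii) and the lower bound in (ii). $\square$
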